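\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{mathtools}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Efit}{\mathcal{E}_{\mathrm{fit}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Learning Group Equivariance with Data Augmentation and Arbitrarily Weak Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

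\begin{document}
\maketitle

\begin{abstract}
Nordenfors and Flinth proved that data augmentation, combined with a sufficiently strong penalty on the non-equivariant weights, makes the equivariant networks an attractor for training. They assume global derivative bounds that standard networks violate. In this paper, we dispense with these bounds and show that the penalty need not be strong. For wide smooth networks of any depth, started from a standard Gaussian initialization on nondegenerate data, every positive regularization parameter gives exponential convergence to equivariance under the square loss. Under the cross-entropy loss, the parameter may be as small as $\exp(-m^{1/8})$ at width $m$. We also prove an attractor theorem for classifiers of any width and any compact group, and show that its risk threshold is sharp.
\end{abstract}

\section{Introduction}
Many learning problems have a symmetry that is known before any data is seen. The class of a tissue sample, say, does not depend on how the slide is turned. Such a symmetry can be built into each layer of a network \cite{cohen}. Alternatively, one can leave the layers free and train on transformed copies of the data \cite{chen}. The second approach is easier to implement, but it is much harder to say whether it produces an equivariant network.

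Nordenfors, Ohlsson and Flinth \cite{nof} showed that the space $\cE$ of equivariant weights is invariant under augmented training, but possibly unstable. Nordenfors and Flinth \cite{nf} then added the penalty $\frac{\gamma}{2}\operatorname{dist}(A,\cE)^2$ and proved exponential convergence to $\cE$ for large $\gamma$. To our knowledge, this is the strongest convergence guarantee for the method. It has two limitations. It assumes global bounds on the second and third derivatives of the risk, which already exclude $\tanh$ classifiers (Remark~\ref{rem:fail}). Moreover, the required $\gamma$ grows linearly with the initial distance to $\cE$, which is of order $\sqrt m$ for a random network of width $m$. The same penalty is studied in \cite{elesedy,berndt}, where it is shown to control the equivariance error of given weights. A related theorem of Ziyin \cite{ziyin} on mirror symmetries also needs a Hessian bound and strong regularization.

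In this paper, we address both limitations. Our main result, Theorem~\ref{thm:wide}, concerns finite groups and fully connected or convolutional networks of any depth and large finite width. For the square loss, it says that with high probability over the initialization,
$$
\operatorname{dist}(A(t),\cE)\le 2e^{-\gamma t}\operatorname{dist}(A^0,\cE)
$$
\emph{for all $\gamma>0$ and all $t\geq0$ at once}, and that the risk tends to zero. Convergence persists for SGD with random augmentations. For the cross-entropy loss, we obtain exponential convergence for all $\gamma\geq\exp(-m^{1/8})$, assuming only that some equivariant network classifies the data. No assumption is made about the trajectory. Theorem~\ref{thm:any} treats classifiers of arbitrary width and all compact groups, and gives attraction wherever equivariant training fits the data. Without such a condition, the conclusion of \cite{nf} can fail for every $\gamma$ (Section~\ref{sec:example}).

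The starting point is to replace the Taylor expansion in \cite{nf} by an average over the orbit of the weights. This is a nonconvex version of the familiar use of Jensen's inequality for invariant models \cite{lyle}. We combine it with several known tools: the scaling argument of Lyu and Li \cite{lyuli} (see also \cite{cai}), the Hessian estimates of Liu, Zhu and Belkin \cite{lzb}, the Gaussian recursion and Gram matrix bounds for wide networks \cite{lee,du}, and the comparison argument of Ji and Telgarsky \cite{ji}. As with ordinary weight decay \cite{lewkowycz}, our weights do not stay near their initial values. We therefore compare them to a curve, which we construct so that it ends in $\cE$.

Let us finally mention that augmentation alone yields equivariance for infinite ensembles and mean-field limits \cite{gerken,ensembles,maass}. Weight averaging along one run is analyzed in \cite{huang}, where convergence to a minimum in $\cE$ is assumed. Our results concern the weights of a single finite network.

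\section{Background}
We recall the setting of \cite{nof,nf}. Throughout, $G$ is a compact group with Haar probability measure $\mu$, and all representations are orthogonal and finite-dimensional.

\subsection{Networks and symmetries}
The group acts on spaces $X_0,\dots,X_L$ through representations $\rho_i$. A tuple $A=(A_0,\dots,A_{L-1})$ of linear maps $A_i:X_i\to X_{i+1}$ defines a network by
$$
x_0=x,\qquad z_{i+1}=A_ix_i,\qquad x_{i+1}=\sigma_{i+1}(z_{i+1}),
$$
and $\Phi_A(x)=x_L$. The non-linearities $\sigma_i$ are equivariant and $C^2$. The space $\cH$ of all tuples carries the Frobenius norm and the action $(gA)_i=\rho_{i+1}(g)A_i\rho_i(g)^{-1}$. The orthogonal projection onto the subspace $\cH_G$ of fixed points is $\Pi_GA=\int_G gA\,d\mu(g)$.

An architecture is an affine subspace $\cL\subseteq\cH$. We assume that $\cE=\cL\cap\cH_G$ is nonempty and that the \emph{compatibility condition} holds: $\Pi_G$ commutes with the projection $\Pi_\cL$ onto the tangent space $\mathrm T\cL$. For $A\in\cL$, we always write
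$$
A=X+Y,\qquad X=\Pi_GA.
$$
Then $X\in\cE$, $Y\in\mathrm T\cL$, $\ip{X,Y}=0$ and $\norm Y=\operatorname{dist}(A,\cE)$.

\subsection{Regularized training}
Let $\ell\geq0$ be an invariant $C^2$ loss, and let the data have compact support. We write $\mathbb E$ for the expectation over data augmented according to $\mu$. Since we only use the \emph{augmented} risk, we denote it by $R(A)=\mathbb E\,\ell(\Phi_A(x),y)$. The symbol $\nabla R$ stands for its gradient projected onto $\mathrm T\cL$. The following is proved in \cite{nof}.

\smallskip\noindent
\textbf{Fact A} For $A\in\cH$, we have $\Phi_A(\rho_0(g)x)=\rho_L(g)\Phi_{g^{-1}A}(x)$ and $R(gA)=R(A)$. For $X\in\cE$, we have $\nabla R(X)\in\mathrm T\cE$.
\smallskip

We study the gradient flow of $S=R+\frac\gamma2\norm Y^2$, that is,
\begin{equation}\label{eq:flow}
\dot A=-\nabla R(A)-\gamma Y,\qquad A(0)=A^0=X^0+Y^0 .
\end{equation}
Since $\int\norm{\dot A}^2dt\le S(A^0)$, the solution exists for all $t\geq0$ and $\norm{A(t)}=O(\sqrt t)$. By Fact A, $Y$ vanishes either always or never. On $\cE$, the flow does not depend on $\gamma$, and we call it \emph{equivariant training}.

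For the networks in our theorems, the derivative $D\Phi_A(x)$ with respect to $A$ grows polynomially in $A$ and $x$. Since $\norm{gA-A}\le2\norm Y$, Fact A shows that exponential decay of $Y$ gives exponential decay of the equivariance error of $\Phi_A$ on every bounded set of inputs.

\subsection{Attraction under strong regularization}
The result we improve upon is the following.

\begin{theorem}[Nordenfors and Flinth \cite{nf}]\label{thm:old}
Assume that (i) $R\geq0$, (ii) the second derivative of $R$ normal to $\cE$ is uniformly bounded below on $\cE$, and (iii) the third derivative of $R$ is uniformly bounded. Then, given $r>0$, the solutions of \eqref{eq:flow} with $\norm{Y^0}<r$ converge exponentially to $\cE$ if $\gamma$ is large enough.
\end{theorem}

\begin{remark}\label{rem:fail}
Consider a $\tanh$ network without biases and with the cross-entropy loss, as in the experiment of \cite{nf}. As $\tau\to\infty$,
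$$
R\big(\tfrac u\tau A_0,A_1,\dots,\tau A_{L-1}\big)\to\mathbb E\,\ell(uA_{L-1}\cdots A_0x,y).
$$
Under (iii), the third derivative in $u$ of the left side is $O(\tau^{-3})$, so the limit is a polynomial in $u$. But the limit is Lipschitz, and it is strictly convex unless every vector $A_{L-1}\cdots A_0x$ has all entries equal. Hence (iii) fails outside of trivial cases.
\end{remark}

\section{On Attraction without Global Bounds}
\subsection{Averaging over an orbit}
From now on, $\ell$ is convex in its first argument. We measure the training residual by
$$
\kappa(A)=\mathbb E\,\norm{\nabla\ell(\Phi_A(x),y)},
$$
where the gradient is taken in that argument.

\begin{definition}
A number $H$ is a \emph{curvature bound} on a convex set $\cC\subseteq\cH$ if $\norm{D^2\Phi_B(x)[V,V]}\le H\norm V^2$ for all $B\in\cC$, $V\in\cC-\cC$ and all augmented inputs $x$.
\end{definition}

\begin{lemma}\label{lem:orbit}
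Let $H$ be a curvature bound on $\cC$, and let $A\in\cC$. Whenever $A+V\in\cC$,
\begin{equation}\label{eq:weak}
R(A+V)\geq R(A)+DR(A)[V]-\tfrac H2\kappa(A)\norm V^2 .
\end{equation}
If $A\in\cL$ and $\cC$ contains the orbit of $A$, then
\begin{equation}\label{eq:orbit}
\ip{\nabla R(A),Y}\geq-H\kappa(A)\norm Y^2 .
\end{equation}
At such a point, the flow \eqref{eq:flow} therefore satisfies
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}\norm Y\le(H\kappa(A)-\gamma)\norm Y .
\end{equation}
\end{lemma}
\begin{proof}
By convexity, $R(A+V)-R(A)$ is at least
$$
\mathbb E\,\ip{\nabla\ell(\Phi_A(x),y),\Phi_{A+V}(x)-\Phi_A(x)},
$$
and Taylor's formula for $\Phi$ gives \eqref{eq:weak}. Now take $V=gA-A=gY-Y$, for which $R(A+V)=R(A)$. Since $\Pi_GY=0$, the Haar averages of $V$ and $\norm V^2$ are $-Y$ and $2\norm Y^2$. Averaging \eqref{eq:weak} gives \eqref{eq:orbit}.
\end{proof}

Thus, at any distance from $\cE$, the penalty only has to overcome a term proportional to the current residual. Our task is to show that the residual becomes small and remains so while the penalty moves the weights.

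\subsection{Classifiers of arbitrary width}\label{sec:any}
In this subsection, we assume the following.
\begin{itemize}
\item There are $n$ training samples, $G$ permutes the classes (possibly trivially), and $\ell(z,y)=\log\sum_je^{z_j-z_y}$.
\item $\sigma_L=\mathrm{id}$, and $(0,\dots,0,A_{L-1})\in\mathrm T\cL$ for all $A\in\cL$.
\item The first two derivatives of each $\sigma_i$ grow at most polynomially.
\end{itemize}
By the chain rule, there are $c_0,k\geq1$ such that
\begin{equation}\label{eq:h}
\norm{D\Phi_A(x)},\ \norm{D^2\Phi_A(x)}\le h(A):=c_0(1+\norm A)^k
\end{equation}
for all $A\in\cH$ and all augmented inputs $x$.

We need two properties of the loss. Let $p$ be the softmax of $z$, so that $p_y=e^{-\ell}$ and $\nabla\ell=p-e_y$. We have $\norm{\nabla\ell}\le2(1-p_y)$ and $\operatorname{tr}\nabla^2\ell\le1-p_y^2$, whence
\begin{equation}\label{eq:self}
\norm{\nabla\ell}\le2\ell,\qquad\norm{\nabla^2\ell}\le2\ell .
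\end{equation}
In particular, $\kappa\le2R$, and $\log\ell$ is $2$-Lipschitz. Next, suppose that all augmented samples have loss at most $\bar\ell<\log2$ at $A$. Then $z_y-z_j\geq-\log(e^{\bar\ell}-1)>0$ for $j\neq y$, and $1-p_y\geq\ell/2$. The derivative of $R$ in the direction $(0,\dots,0,A_{L-1})$ is $-\mathbb E\sum_{j\neq y}p_j(z_y-z_j)$, so
\begin{equation}\label{eq:scale}
\norm A\,\norm{\nabla R(A)}\geq\frac{R(A)}2\log\frac1{e^{\bar\ell}-1}.
\end{equation}

\begin{lemma}\label{lem:trap}
There is an $\varepsilon>0$, depending only on $n$ and $k$, with the following property. If $\gamma>0$ and $A^0$ lies in the open set
$$
\cU_\gamma=\{A\in\cL:\ h\norm Y<1,\ hR<\varepsilon\min(1,\gamma)\},
$$
then $\norm{Y(t)}\le e^{-\gamma t/2}\norm{Y^0}$ for all $t\geq 0$, and
\begin{equation}\label{eq:goal}
R(A(t))\to0,\qquad\norm{Y(t)}=e^{-\gamma t+o(t)}\norm{Y^0}.
\end{equation}
\end{lemma}
\begin{proof}
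Put $a(t)=1+\norm{A^0}+\int_0^t\norm{\nabla R}$. Since $\ip{A,Y}\geq0$, we have $1+\norm A\le a$. Let $\bar h=c_0a^k$ and $q=\bar h\norm Y$. Consider the maximal time interval on which
\begin{equation}\label{eq:boot}
q<1,\qquad \bar hR<e^4\varepsilon\min(1,\gamma).
\end{equation}
On the segment from $X$ to $A$, the outputs vary by at most $q$, so each loss varies by a factor of at most $e^2$. At $X$, the loss is constant on the orbit of each sample, and hence at most $nR(X)$. All losses at $A$ are therefore at most $e^4nR(A)$. As $R<e^4\varepsilon$, for small $\varepsilon$ we obtain from \eqref{eq:scale} that
\begin{equation}\label{eq:kl}
a\dot a/R\geq\tfrac14\log(1/R)\geq k .
\end{equation}
Also, $\dot a\le2\bar hR$ by \eqref{eq:self}. Apply \eqref{eq:decay} with $\cC$ the ball of radius $\norm A$ about the origin. If $4(k+1)e^4\varepsilon\le1$, this gives
$$
\dot q\le\big(2(k+1)\bar hR-\gamma\big)q\le-\tfrac\gamma2q,
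$$
and likewise $\frac d{dt}\norm Y\le-\frac\gamma2\norm Y$.

The penalty can increase the risk, but only at the rate allowed by $\dot R\le-\dot a^2+2\gamma qR$. For $\psi=\log(1/R)-4q$, the decay of $q$ cancels this contribution, and \eqref{eq:kl} yields
\begin{equation}\label{eq:psi}
\dot\psi\geq\dot a^2/R\geq\max(k,\psi/4)\,\dot a/a .
\end{equation}
Hence $\bar he^{-\psi}=\bar hRe^{4q}$ is non-increasing, and so is $q$. Neither bound in \eqref{eq:boot} can then be reached, so \eqref{eq:boot} holds for all $t$.

If $a$ were bounded, $R$ would be bounded away from zero, and by \eqref{eq:kl} so would $\dot a$. Thus $a\to\infty$. Since $\psi(0)>0$ by \eqref{eq:kl}, inequality \eqref{eq:psi} gives $R\le\exp(-ca^{1/4})$ for some $c>0$. In particular, $\bar h^2R\to0$. Finally, \eqref{eq:h} and \eqref{eq:self} bound the Hessian of $R$ between $X$ and $A$ by $4e^2\bar h^2R(A)$. As $\ip{\nabla R(X),Y}=0$, we get $|\ip{\nabla R(A),Y}|=o(1)\norm Y^2$, which proves \eqref{eq:goal}.
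\end{proof}

Let $\Efit$ be the set of points in $\cE$ from which equivariant training eventually reaches $R<(\log2)/n$. Let $\cB_\gamma$ be the set of $A^0\in\cL$ for which \eqref{eq:goal} holds.

\begin{theorem}[Attraction wherever equivariant training fits the data]\label{thm:any}
Under the assumptions of this subsection, the following hold.

1. For every $\gamma>0$, the set $\cB_\gamma$ contains a neighborhood of $\Efit$ in $\cL$.

2. Let $Q\subseteq\Efit$ be compact and $r>0$. For all large enough $\gamma$, the set $\cB_\gamma$ contains every $A^0$ with $X^0\in Q$ and $\norm{Y^0}\le r$.
\end{theorem}
\begin{proof}
Let $\bar X(t)$ be the solution started at a point of $\Efit$, and define $a$ as above. Once $nR<\log2$, we can use \eqref{eq:scale} with $\bar\ell=nR$. Since $R$ decreases along $\bar X$, from then on $a\dot a\geq cR\log(1/R)$ for some $c>0$. As before, this implies $a\to\infty$ and, using $\dot R=-\dot a^2$, that $\log(1/R)\geq c'a^c$ with $c'>0$. Thus $hR\to0$, and $\bar X$ enters $\cU_\gamma$ for every $\gamma>0$. Part 1 follows from Lemma~\ref{lem:trap} and continuous dependence on the starting point.

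For part 2, fix $T>0$ with $\bar X(T)\in\cU_1$. Let $\Lambda$ be a Lipschitz constant for $\nabla R$ on the ball of radius $\max_{t\le T}\norm{\bar X(t)}+r+1$, and let $\gamma>\Lambda$. While $A$ is in this ball and $t\le T$, Fact A and Gr\"onwall's inequality give $\norm Y\le re^{-(\gamma-\Lambda)t}$ and
$$
\norm{X-\bar X}\le e^{\Lambda T}\Big(\norm{X^0-\bar X(0)}+\frac{\Lambda r}{\gamma-\Lambda}\Big).
$$
So for all $X^0$ near $\bar X(0)$ and all large $\gamma$, the solution stays in the ball until time $T$, and $A(T)\in\cU_1=\cU_\gamma$. Finitely many of these neighborhoods cover $Q$.
\end{proof}

\section{On the Effects of Weak Regularization}
Part 2 of Theorem~\ref{thm:any} still needs a large $\gamma$ far from $\cE$, and it presupposes that equivariant training succeeds. For wide networks, we now remove both requirements.

\subsection{Wide networks}
Let $G$ be finite and $L\geq2$. Fix representations on spaces $\cV_0,\dots,\cV_L$, where $G$ permutes the coordinates of $\cV_1,\dots,\cV_{L-1}$. Fix also $G$-invariant linear subspaces $\cK_i\subseteq\mathrm{Hom}(\cV_i,\cV_{i+1})$, where $\cK_{L-1}$ is the whole space. The network of \emph{width} $m$ has $X_i=\cV_i^{m_i}$, with $m_0=m_L=1$ and $m_i=m$ otherwise, and $A_i$ is a block matrix with blocks in $\cK_i$. This $\cL$ is $G$-invariant, hence compatible. Fully connected networks are included. So are the convolutional networks of \cite{nf}, for which the hidden $\cV_i$ are spaces of images, $\cK_i$ consists of the $3\times3$ convolutions for $i<L-1$, and $m$ is the number of channels.

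The output layer is linear. The hidden layers apply, coordinatewise, a function $\sigma\in C^2(\mathbb R)$ with bounded first and second derivatives, such as $\tanh$, softplus or GELU. At initialization, all blocks are independent, and those of $A_i^0$ are $m_i^{-1/2}$ times standard Gaussian vectors in $\cK_i$. Note that $\norm{Y^0}$ is of order $\sqrt m$ as soon as some $\cK_i$ with $i<L-1$ contains a non-equivariant map.

The training set is finite and fixed. We write $Z$ for the set of augmented inputs, and assume that the labels are given by an equivariant function $y$ on $Z$. We consider two cases. In both, an \emph{equivariant network} means a point of $\cE$ for some width.

\smallskip\noindent
\textbf{(R)} $\ell(z,y)=\frac12\norm{z-y}^2$, and for some equivariant network the feature vectors $x_{L-1}$ of the inputs $x\in Z$ are linearly independent.

\smallskip\noindent
\textbf{(C)} $\ell$ is the cross-entropy loss of Section~\ref{sec:any}, and some equivariant network classifies the training data with positive margins $z_y-z_j$, $j\neq y$.

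\begin{theorem}[Arbitrarily weak regularization suffices]\label{thm:wide}
With probability tending to one as $m\to\infty$, the initialization $A^0$ has the following property.

1. In case (R), for every $\gamma>0$, the solution of \eqref{eq:flow} converges to a point of $\cE$ with zero risk, and
$$
\norm{Y(t)}\le2e^{-\gamma t}\norm{Y^0},\qquad t\geq0 .
$$

2. In case (C), for every $\gamma\geq\exp(-m^{1/8})$, the solution satisfies \eqref{eq:goal}, and
$$
\norm{Y(t)}\le2e^{-\gamma t/2}\norm{Y^0},\qquad t\geq0 .
$$
\end{theorem}

Before the proof, we establish two lemmas about the initialization. Below, $c,C>0$ are deterministic constants independent of $m$, $\gamma$ and $t$. We take $m$ large, and `w.h.p.' means with probability tending to one. Put
$$
\omega=m^{1/7},\qquad\delta=\omega/\sqrt m .
$$
Let $\cC_0$ be the convex hull of the orbit of $A^0$, and let $\cC$ be its closed $2\delta$-neighborhood in $\cL$. Both sets are convex and $G$-invariant, and $\cC_0$ contains the segment
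$$
B(s)=X^0+sY^0,\qquad 0\le s\le1 .
$$

\subsection{Curvature around the orbit}
\begin{lemma}\label{lem:curv}
W.h.p., the following hold for all $B\in\cC_0$, $A\in\cC$ and $x\in Z$:
\begin{align}
\norm{\Phi_B(x)}+\norm{D\Phi_B(x)[Y^0]}&\le C\log m,\label{eq:c1}\\
\norm A+\norm{D\Phi_A(x)}&\le C\sqrt m,\label{eq:c2}\\
\norm{D\Phi_A(x)[Y^0]}&\le C\omega^2\log m .\label{eq:c3}
\end{align}
Moreover, $H=C\sqrt m\,\omega\log m$ is a curvature bound on $\cC$.
\end{lemma}
\begin{proof}
We use the $G$-invariant norm
$$
|V|_*=\max\Big(m^{-1/2}\norm{V_0}_{\mathrm{op}},\ \max_{i\geq1}\norm{V_i}_{\mathrm{op}}\Big),
$$
which satisfies $|V|_*\le\norm V\le C\sqrt m\,|V|_*$. A standard Gaussian matrix with at most $m$ rows and columns has operator norm at most $C\sqrt m$ w.h.p.\ \cite[Thm.~4.4.5]{vershynin}. Expanding the blocks in a basis of $\cK_i$, we get $|A^0|_*\le C$ w.h.p. On this event, $|Y^0|_*\le C$, and $|A|_*\le C$ on $\cC$. Induction over the layers then gives, on $\cC$,
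\begin{equation}\label{eq:forward}
\begin{gathered}
\norm{x_i}\le C\sqrt m,\\
\norm{Dx_i[V]}+\norm{Dz_i[V]}\le C\sqrt m\,|V|_* .
\end{gathered}
\end{equation}
This proves \eqref{eq:c2}.

Let $f(A)$ be one coordinate of $\Phi_A(x)$, and let $b_i$ and $d_i$ be its gradients with respect to $x_i$ and $z_i$. Thus $d_L$ is a unit vector, and $b_i=A_i^\top d_{i+1}$ and $d_i=\sigma'(z_i)\odot b_i$ for $1\le i<L$, where $\odot$ is the entrywise product. All these vectors have norm at most $C$. By the chain rule,
\begin{align*}
D^2f[V,V']=\sum_{i=1}^{L-1}\Big(&\ip{d_{i+1},V_iDx_i[V']+V_i'Dx_i[V]}\\[-2mm]
+&\ip{b_i,\sigma''(z_i)\odot Dz_i[V]\odot Dz_i[V']}\Big).
\end{align*}
Set $\lambda(A)=1+\sqrt m\max_i\norm{b_i(A)}_\infty$, so that $\lambda\le C\sqrt m$ on $\cC$. By \eqref{eq:forward},
\begin{equation}\label{eq:hess}
|D^2f(A)[V,V']|\le C\sqrt m\,\lambda(A)|V|_*|V'|_* .
\end{equation}
Furthermore, for $A,B\in\cC$,
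\begin{align*}
\norm{d_i(A)-d_i(B)}&\le C\norm{b_i(A)-b_i(B)}\\
&\quad+C\norm{z_i(A)-z_i(B)}\norm{b_i(B)}_\infty,
\end{align*}
so downward induction gives
\begin{equation}\label{eq:back}
\norm{b_i(A)-b_i(B)}\le C\lambda(B)|A-B|_* .
\end{equation}

Now fix the coefficients of a convex combination $B$ of the points $gA^0$. Condition on all layers of $A^0$ except the last one, $W$, and assume that these layers obey the above norm bounds. The numbers $f(B)$ and $Df(B)[Y^0]$ and the entries of $\sqrt m\,b_i(B)$ are linear in $W$ and bounded by $C\sqrt m\norm W$. Since $W$ has independent $N(0,1/m)$ entries, they are centered Gaussians of variance at most $C$. Each exceeds $\log m$ in modulus with probability at most $2e^{-c\log^2m}$.

The simplex of coefficients has a $1/m$-net with at most $Cm^{|G|}$ points. By a union bound, w.h.p.\ all these numbers are at most $\log m$ in modulus on the net. By \eqref{eq:forward}--\eqref{eq:back} and $\lambda\le C\sqrt m$, they are $Cm$-Lipschitz in the coefficients. This proves \eqref{eq:c1}, and also $\lambda\le C\log m$ on $\cC_0$. Using \eqref{eq:back} again, we get $\lambda\le C\omega\log m$ on $\cC$. Then \eqref{eq:hess} gives the curvature bound. It also shows that $Df[Y^0]$ changes by at most $CH\delta$ over a distance $2\delta$, which proves \eqref{eq:c3}.
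\end{proof}

\subsection{A curve of good networks ending in $\cE$}
Let $F(s)$ be the matrix whose columns are the feature vectors $x_{L-1}$ of the inputs $x\in Z$ at $B(s)$. By \eqref{eq:forward}, w.h.p.
\begin{equation}\label{eq:F}
\norm{F(s)}+\norm{F'(s)}\le C\sqrt m,\qquad0\le s\le1 .
\end{equation}
We identify a last layer $U$ with the tuple $(0,\dots,0,U)\in\cL$.

\begin{lemma}\label{lem:curve}
W.h.p., there is a $C^1$ curve of last layers $U(s)$, $0\le s\le1$, such that $U(0)\in\cE$,
$$
\norm{U(s)}+\norm{U'(s)}\le\beta:=Cm^{-3/8},
$$
and the following holds for all $s$. In case (R), we have $R(B(s)+U(s))=0$ and $F(s)^\top F(s)\succeq cmI$. In case (C), we have $R(B(s)+U(s))\le C\exp(-2m^{1/8})$.
\end{lemma}
\begin{proof}
First fix $s$. At $B(s)$, channel $j$ of $x_i$ is a function $\phi_i^j:Z\to\cV_i$, which we view as a vector in a space of fixed dimension. Put
$$
\widehat\Sigma_i=\frac1{m_i}\sum_j\phi_i^j(\phi_i^j)^\top .
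$$
Extend an orthonormal basis of the equivariant maps in $\cK_i$ to an orthonormal basis $(K_\alpha)$ of $\cK_i$. Let $w_\alpha=1$ for the equivariant basis elements and $w_\alpha=s$ for the others. For $i<L-1$, given the earlier layers, the $m$ channels of $z_{i+1}$ are independent centered Gaussians with covariance
$$
\Gamma_i(\widehat\Sigma_i)=\sum_\alpha w_\alpha^2K_\alpha\widehat\Sigma_iK_\alpha^\top,
$$
where $K_\alpha$ acts on functions pointwise. Define $\Sigma_0=\widehat\Sigma_0$, and let $\Sigma_{i+1}$ be the mean of $\sigma(\zeta)\sigma(\zeta)^\top$ for $\zeta\sim N(0,\Gamma_i(\Sigma_i))$. Since $\sigma$ is Lipschitz, this mean is continuous in the covariance, and the entries of $\widehat\Sigma_{i+1}$ have conditional variance at most $C(1+\norm{\widehat\Sigma_i})^2/m$. By induction, $\widehat\Sigma_i\to\Sigma_i$ in probability.

We claim that $\operatorname{ran}\Sigma_i$ contains every channel of $x_i$ in every equivariant network. This is clear for $i=0$. If it holds for $i$, then every channel of $z_{i+1}$ in such a network lies in the sum of the spaces $K_\alpha\operatorname{ran}\Sigma_i$ with $K_\alpha$ equivariant. It therefore lies in $\operatorname{ran}\Gamma_i(\Sigma_i)$, which is the support of $\zeta$. For $v\in\ker\Sigma_{i+1}$, the continuous function $\ip{v,\sigma(\cdot)}$ vanishes on this support. The claim follows for $i+1$. From here on, we drop the index $i=L-1$.

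\emph{Case (R).} For $u\in\mathbb R^Z$, let $E_u\phi=\sum_xu_x\phi(x)$. Then
$$
\tfrac1m\norm{F(s)u}^2=\operatorname{tr}(E_u\widehat\Sigma E_u^\top)\to\operatorname{tr}(E_u\Sigma E_u^\top).
$$
By the claim and (R), the limit is positive for $u\neq0$. So w.h.p.\ the smallest singular value of $F(s)$ is at least $c_s\sqrt m$, for some $c_s>0$. By \eqref{eq:F}, the bound holds with $c_s/2$ on a neighborhood of $s$ that does not depend on $m$. Finitely many such neighborhoods cover $[0,1]$, which gives $F^\top F\succeq cmI$ throughout.

Let $M(s)$ be the matrix with columns $y(x)-\Phi_{B(s)}(x)$, and put $U=M(F^\top F)^{-1}F^\top$. Then $B+U$ has zero risk, and \eqref{eq:c1} and \eqref{eq:F} give $\norm U+\norm{U'}\le C\log m/\sqrt m$. At $s=0$, the features and the residuals are equivariant functions of $x$, so the solution set of $UF(0)=M(0)$ is $G$-invariant. Its unique element of least norm, $U(0)$, is thus equivariant.

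\emph{Case (C).} Scale the last layer of the network in (C) so that its output $\Psi$ has all margins at least $3$ on $Z$. By the claim, $\Psi=\sum_lJ_l\Sigma v_l$, where the $J_l$ are the blocks of its last layer and the vectors $v_l$ do not depend on $m$. Let $U_s$ be the last layer whose $j$th block is $\frac1m\sum_l\ip{\phi^j,v_l}J_l$. Then
$$
U_sF(s)=\sum_lJ_l\widehat\Sigma v_l\to\Psi .
$$
So w.h.p., $\norm{U_s}\le C_s/\sqrt m$ and $U_sF(s)$ has margins at least $2$. For $s=0$, the same is true of each $gU_0$, so we may replace $U_0$ by $\Pi_GU_0$.

By \eqref{eq:F}, $U_sF(s')$ has margins at least $1$ for $s'$ in a neighborhood of $s$ that does not depend on $m$. For $s>0$, we choose this neighborhood to exclude $0$. Take a finite subcover of $[0,1]$ and combine the corresponding $U_s$ by a smooth partition of unity. Margins are linear in the last layer, so we obtain a curve $\bar U$ such that $\bar UF$ has margins at least $1$, $\bar U(0)\in\cE$, and $\norm{\bar U}+\norm{\bar U'}\le C/\sqrt m$. Put $U=3m^{1/8}\bar U$. By \eqref{eq:c1}, the margins of $B+U$ are at least $2m^{1/8}$, which gives the risk bound.
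\end{proof}

\subsection{Following the curve}
\begin{proof}[Proof of Theorem~\ref{thm:wide}]
We work on the events of Lemmas~\ref{lem:curv} and~\ref{lem:curve}, which do not involve $\gamma$. The chain rule shows that \eqref{eq:h} holds with $c_0=Cm$ and $k=3L$. By \eqref{eq:c2}, there is thus a constant $\nu$ with $h\le m^\nu$ on $\cC$. Let $T=\infty$ in case (R), and $T=m^{\nu+1}/\min(1,\gamma)$ in case (C). Write $s=e^{-\gamma t}$. In both cases, Lemma~\ref{lem:curve} gives
\begin{equation}\label{eq:ref}
\int_0^TR(B(s)+U(s))\,dt\le\frac1m .
\end{equation}
This is the only place where the lower bound on $\gamma$ is used.

Let $P=\mathrm{id}-\Pi_G$ and $\Delta=A-B(s)-U(s)$. Then $\norm{\Delta(0)}\le\beta$ and
\begin{equation}\label{eq:delta}
\dot\Delta=-\nabla R(A)-\gamma P\Delta+\gamma\big(sU'(s)-PU(s)\big).
\end{equation}
Because $PU(0)=0$, the last term has norm at most $2\beta\gamma s$. Its integral over all time is thus at most $2\beta$, whatever the value of $\gamma$.

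Consider the maximal initial part of $[0,T]$ on which
\begin{equation}\label{eq:boot2}
\norm\Delta\le\delta,\qquad I(t):=H\int_0^t\kappa(A)\le\tfrac12 .
\end{equation}
We will improve both bounds. Since $\beta=o(\delta)$, both $A$ and $B+U$ lie in $\cC$ on this interval. By \eqref{eq:decay},
\begin{equation}\label{eq:Ybound}
\norm Y\le e^{I(t)}s\norm{Y^0}\le2s\norm{Y^0}.
\end{equation}
Applying \eqref{eq:weak} with $V=-\Delta$, we get from \eqref{eq:delta} that
$$
\tfrac d{dt}\norm\Delta^2+2R(A)\le2R(B+U)+H\kappa\delta^2+4\beta\delta\gamma s .
$$
We integrate, using \eqref{eq:ref} and \eqref{eq:boot2}:
\begin{equation}\label{eq:energy}
\norm\Delta^2+2\int_0^tR\le\beta^2+\frac2m+\frac{\delta^2}2+4\beta\delta\le\frac34\delta^2 .
\end{equation}
This improves the first bound in \eqref{eq:boot2}.

\emph{Case (C).} Since $\kappa\le2R$, \eqref{eq:energy} gives
$$
I(t)\le H\delta^2=Cm^{-1/14}\log m<\tfrac14 .
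$$
Hence \eqref{eq:boot2}--\eqref{eq:energy} hold on all of $[0,T]$. At some time in $[T/2,T]$, we have $R\le\delta^2/T$. At that time,
$$
hR\le\frac{\min(1,\gamma)}m,\qquad h\norm Y\le Cm^{\nu+1/2}e^{-m^{\nu+1}/2}.
$$
The constant $\varepsilon$ in Lemma~\ref{lem:trap} does not depend on $m$, so the solution has entered $\cU_\gamma$. That lemma and \eqref{eq:Ybound} prove part 2.

\emph{Case (R).} Here $\kappa\le\sqrt{2R}$, so we must integrate $\sqrt R$. By \eqref{eq:forward}, the feature matrix at $A$ differs from $F(s)$ by at most $C\sqrt m\,\delta$. Its smallest singular value is therefore at least $c\sqrt m$, and the gradient in the last layer alone gives
\begin{equation}\label{eq:pl}
\norm{\nabla R(A)}^2\geq cmR(A).
\end{equation}
Next, $Y=sY^0+P(\Delta+U)$. By \eqref{eq:boot2} and \eqref{eq:Ybound}, the second term has norm at most $\min(2\delta,3s\norm{Y^0})$. So \eqref{eq:c2} and \eqref{eq:c3} give
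$$
\norm{D\Phi_A(x)[Y]}\le\theta(s):=C\big(s\omega^2\log m+\min(\omega,ms)\big),
$$
and hence $\dot R\le-cmR+\gamma\theta(s)\sqrt{2R}$. Divide by $\sqrt{R+\tau}$, integrate, and let $\tau\downarrow0$. Since $\gamma\,dt=-ds/s$, we find
\begin{align*}
cm\int_0^t\sqrt R&\le2\sqrt{R(A^0)}+\sqrt2\int_0^1\theta(s)\frac{ds}s\\
&\le C\omega^2\log m,
\end{align*}
where we used \eqref{eq:c1} to bound $R(A^0)$. Therefore $I(t)\le Cm^{-1/14}\log^2m<\frac14$, and \eqref{eq:boot2}--\eqref{eq:energy} hold for all $t\geq0$. Both $\norm{\nabla R}\le C\sqrt m\,\kappa$ and $\gamma\norm Y$ are integrable, so $A(t)$ converges. The limit lies in $\cE$ by \eqref{eq:Ybound}, and has zero risk by \eqref{eq:energy}.
\end{proof}

\begin{remark}
The existence of an equivariant classifier in (C) is necessary. Indeed, \eqref{eq:goal} implies $\Phi_{A(t)}-\Phi_{X(t)}\to0$ on $Z$, so that $X(t)$ is eventually such a classifier.
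\end{remark}

\begin{remark}
For fully connected networks whose hidden $\cV_i$ are regular representations, the networks in (R) and (C) exist whenever $\sigma$ is not affine and the elements of $Z$ are nonzero and pairwise non-parallel. The latter can be arranged by appending a constant to the input. To see this, suppose that $\sum_xu_x\sigma(\ip{w,x})=0$ for all $w$, with $u_{x^*}\neq0$. For each $x\neq x^*$, take a finite difference in $w$ along a vector orthogonal to $x$ but not to $x^*$. It follows that all differences of $\sigma$ of order $|Z|-1$ vanish. Then $\sigma$ is a polynomial, hence affine, a contradiction. So suitable rows $w$ produce linearly independent features. In each channel of an equivariant layer, the row indexed by the identity of $G$ can be prescribed freely. Repeating this in each layer gives independent feature vectors $x_{L-1}$. The least-norm last layer that interpolates the one-hot labels is then equivariant, which gives (C).
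\end{remark}

\subsection{Random augmentations}
In practice, one draws a randomly augmented sample $x^j$ independently at each step and updates $A^{j+1}=A^j-\eta\xi_j$, where
$$
\xi_j=\Pi_\cL\nabla_A\ell(\Phi_{A^j}(x^j),y(x^j))+\gamma Y^j .
$$
The set $\cE$ is not invariant under this iteration. Nevertheless, in case (R) the limit is exactly equivariant, with a constant step size. The proof uses a standard local argument for interpolating models; compare \cite{aiming}.

\begin{corollary}
In case (R), fix $A^0$ in the event constructed for Theorem~\ref{thm:wide}, and any $\gamma>0$. With probability tending to one as $\eta\to0$, the iterates $A^j$ converge geometrically to a point of $\cE$ with zero risk.
\end{corollary}
\begin{proof}
Here constants may depend on $A^0$ and $\gamma$, but not on $\eta$. Let $A^*$ be the limit of the flow. Its feature matrix has full column rank, and $\kappa(A^*)=0$. On a small ball $N$ of radius $2r$ about $A^*$, we thus have $\norm{\nabla R}^2\geq cR$ and, by \eqref{eq:orbit}, $\ip{\nabla S,Y}\geq\frac\gamma2\norm Y^2$. The latter implies $\gamma\norm Y\le2\norm{\nabla S}$ and $\norm{\nabla R}\le3\norm{\nabla S}$. Hence $\norm{\nabla S}^2\geq2cS$ on $N$, with a new $c$. As $Z$ is finite, also $\norm{\xi_j}^2\le CS(A^j)$ there. For small $\eta$ and $A^j\in N$, Taylor's formula gives
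$$
\mathbb E[S(A^{j+1})\mid A^j]\le(1-c\eta)S(A^j).
$$
Condition on an iterate $A^J$ within distance $r$ of $A^*$, and let $\tau$ be the first later step outside $N$. By iteration and Jensen's inequality,
\begin{equation}\label{eq:sgd}
\mathbb E\Big[1_{J+j<\tau}\sqrt{S(A^{J+j})}\Big]\le(1-c\eta)^{j/2}\sqrt{S(A^J)}.
\end{equation}
The expected length of the path from $J$ to $\tau$ is then at most $C\sqrt{S(A^J)}$, so $\mathbb P(\tau<\infty)\le C\sqrt{S(A^J)}/r$. On $\{\tau=\infty\}$, \eqref{eq:sgd} shows that $\sum_j(1-c\eta)^{-j/4}\sqrt{S(A^{J+j})}$ is almost surely finite. This gives geometric convergence to a zero of $S$.

Finally, the $\xi_j$ are unbiased and locally bounded, and $\nabla S$ is locally Lipschitz. By Doob's and Gr\"onwall's inequalities, $A^{\lfloor t/\eta\rfloor}\to A(t)$ in probability as $\eta\to0$, for each fixed $t$. Take $J=\lfloor t/\eta\rfloor$, let $\eta\to0$, and then let $t\to\infty$.
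\end{proof}

\section{An Example Where No Value of $\gamma$ Works}\label{sec:example}
One might hope that (ii) and (iii) could simply be deleted from Theorem~\ref{thm:old} when $R$ is the risk of a smooth network. A single neuron shows that this is not so.

\paragraph{The network} Let $G=\mathbb Z_2$ flip the second coordinate of $\mathbb R^2$ and act trivially on the other layers. Let $\sigma=\log\cosh$, and consider the two logits
$$
\Phi(x)=\big(u\,\sigma(\ip{(w,v),x}),\,0\big).
$$
The samples are $(1,0)$ and $(0,1)$, both in the first class. The assumptions of Section~\ref{sec:any} hold, $\cE=\{v=0\}$, and with $\varphi(z)=\log(1+e^{-z})$,
$$
R=\tfrac12\varphi(u\sigma(w))+\tfrac12\varphi(u\sigma(v)).
$$

\paragraph{The dynamics} The growth of $u$ eventually makes $\cE$ repelling, however strong the penalty is.

\begin{proposition}
For every $\gamma>0$ and all $u^0,w^0,v^0>0$, we have $\liminf_{t\to\infty}t^{1/4}\norm{Y(t)}>0$ and
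$$
\norm{\Phi_{A(t)}(1,1)-\Phi_{A(t)}(1,-1)}\to\infty .
$$
\end{proposition}
\begin{proof}
Along the flow, $u$ and $w$ increase and $v$ stays positive. We have $\dot u\geq\frac12\sigma(w^0)|\varphi'(u\sigma(w))|$, and hence $\dot w\le u\dot u/\sigma(w^0)$. If $u$ were bounded, then $w$ would be too, and $\dot u$ would be bounded away from zero. So $u\to\infty$.

Suppose that $u\geq12(\gamma+1)$ and $uv^2\le1$. Then $\sigma'(v)\geq v/2$ and $u\sigma(v)\le1/2$, so that $|\varphi'(u\sigma(v))|\geq1/3$. This gives $\dot v\geq(u/12-\gamma)v\geq v$. Therefore $v\geq u^{-1/2}$ for all large $t$, and the first claim follows from $u=O(\sqrt t)$. The second follows from
\begin{align*}
u\big(\sigma(w+v)-\sigma(w-v)\big)&=2u\operatorname{artanh}(\tanh w\tanh v)\\
&\geq2u\tanh(w^0)\tanh(u^{-1/2}),
\end{align*}
since the right side tends to infinity.
\end{proof}

The first part of the proof also applies when $v^0=0$. It shows that equivariant training drives the risk down to $(\log2)/2$, which equals $(\log2)/n$. Theorem~\ref{thm:any} thus becomes false if $\log2$ in the definition of $\Efit$ is replaced by any larger constant.

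\section{Conclusion}
We have shown that data augmentation and regularization lead to exact equivariance for deep networks that violate the global bounds of \cite{nf}. For wide networks, the regularization parameter need not grow with the distance to $\cE$. Any positive value works for the square loss, and values stretched-exponentially small in the width work for the cross-entropy loss. In place of global bounds, our theorems use the structure of these two losses and the ability of equivariant networks to fit the data.

Some questions remain. We do not know whether the lower bound on $\gamma$ in case (C) can be removed at a fixed width, and our result on SGD covers only the square loss. It would also be of interest to treat ReLU networks, which have no curvature bound.

\end{document}
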